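\documentclass[11pt,reqno]{amsart}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\diff}{\mathrm{d}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\allowdisplaybreaks

\begin{document}

\title[Tighter bounds on the dividend rate]{When does a tighter bound on the dividend rate make a firm safer?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a Brownian firm that optimizes its dividends and capital injections, at discount rate $q$, when its dividend rate is bounded by an affine function $Kx+S$ of its surplus. A tighter bound slows the payments down, but the firm reacts by starting them at a lower surplus. We determine exactly which tightenings are safe for all values of the other parameters. The discounted probability of reaching zero and the discounted capital injections are guaranteed not to rise if and only if $K/S$ does not fall. The expected time to reach zero is guaranteed not to fall if and only if $K/S^3$ does not fall. In particular, cutting the slope alone can backfire. For fixed $S>0$, a cut from $K_2$ to $K_1$ multiplies the discounted probability of ruin by at most $(q+K_2)/(q+K_1)$, and this factor is best possible.
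\end{abstract}

\maketitle

\section{Introduction}

In this paper, we return to the control problem solved in \cite{MFRS26}. There, a firm with Brownian surplus pays dividends at a rate not exceeding $Kx+S$ when its surplus is $x$, may inject capital at a proportional cost, and is penalized at ruin. The effect of $K$ and $S$ on the shareholders is clear: a tighter bound can only reduce their value. We take the point of view of a regulator or a creditor, and ask whether a tighter bound keeps the firm away from zero.

If the firm kept its dividend threshold, the answer would be yes. But it re-optimizes, and it lowers the threshold. Less is then paid at high surplus levels and more is paid at intermediate ones, so the two controlled processes cannot be compared path by path. We show that either effect can dominate, and we identify all tightenings for which the first one always does.

\subsection{Related literature}

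Dividend rates bounded by a constant were studied in \cite{JS95} and \cite{AT97}. Linear and concave bounds were treated in \cite{RS21} and \cite{LR24}. When injections are optional, the firm either always or never uses them. This is the dichotomy of \cite{LZ08}, which was extended to surplus-dependent bounds in \cite{RRS23}, \cite{MFRS26} and, for general diffusions, \cite{GMRR26}. These works are concerned with the value function and the optimal strategy. The growth of the threshold with the bound is observed numerically in \cite{RS21} and \cite{MFRS26}. For a constant bound, formulas for the ruin time under a threshold strategy can be found in \cite{GS06}.

Safety has usually been introduced in other ways. One can reward or constrain the lifetime, as in \cite{TA07} and \cite{HJM18}, or forbid dividends below a solvency level, as in \cite{Pau03} and \cite{LL20}. Closest in spirit to our question are two recent works. \cite{AWZ26} compare solvency and liquidation regimes through the expected lifetime of the optimizing firm. \cite{FMR25} find that dividend taxes and bans in bad economic states promote payouts in good states and weaken the incentive to recapitalize. The general idea that optimizing behaviour can offset a safety rule is associated with \cite{Pel75}. To our knowledge, it has not been determined when this happens for a bound on the dividend rate.

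\subsection{Contributions}

We use one threshold equation for both branches of the dichotomy and differentiate it along paths of bounds. This allows us to:
\begin{itemize}
\item prove that the optimal thresholds increase with $K$ and $S$, and compute their speed (Proposition~\ref{prop:speed});
\item characterize the tightenings that never raise the discounted probability of reaching zero, or the discounted injections (Theorem~\ref{thm:main} and Corollary~\ref{cor:inj});
\item characterize the larger set of tightenings that never shorten the expected time to reach zero (Theorem~\ref{thm:main});
\item bound the rise in the discounted probability for all other tightenings, sharply when only the slope is cut (Theorem~\ref{thm:main});
\item show that, as long as the threshold stays positive, no tightening is safer at every time horizon (Proposition~\ref{prop:short}).
\end{itemize}

\subsection{Formulation of the main comparison problem}

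Let $B$ be a standard Brownian motion and let $\mu,\sigma>0$. A \emph{bound} is a function $F(x)=Kx+S$ with $K>0$ and $S\geq 0$. The firm chooses an adapted dividend rate $\ell$ and an adapted, nondecreasing, c\`adl\`ag injection process $G$. Its surplus satisfies
\[
\diff X_t=(\mu-\ell_t)\,\diff t+\sigma\,\diff B_t+\diff G_t,\qquad 0\leq \ell_t\leq F(X_t).
\]
Given $q>0$, $\beta>1$ and $P\geq 0$, it maximizes
\[
\E_x\left[\int_0^{\zeta}\e^{-qt}(\ell_t\,\diff t-\beta\,\diff G_t)-P\e^{-q\zeta}\right],\qquad \zeta=\inf\{t\geq 0\mid X_t<0\}.
\]
We call $(\mu,\sigma,q,\beta,P)$ the \emph{parameters of the firm}.

The \emph{distress time} $\tau$ is the first time at which the optimally controlled surplus reaches zero. Depending on the branch of the dichotomy, it is the time of ruin or the time of the first bailout.

Throughout, $F_i(x)=K_ix+S_i$, $i=1,2$, are two bounds, the first one being the tighter:
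\[
0<K_1\leq K_2,\qquad 0\leq S_1\leq S_2 .
\]
Their distress times are $\tau_1$ and $\tau_2$. Since whoever sets the bound need not know the parameters of the firm, we look for comparisons that hold for all of them and for every initial surplus. When $S_1>0$, the answer reads as follows:
\begin{itemize}
\item $\E_x[\e^{-q\tau_1}]\leq \E_x[\e^{-q\tau_2}]$ always holds if and only if $K_1/S_1\geq K_2/S_2$;
\item $\E_x[\tau_1]\geq \E_x[\tau_2]$ always holds if and only if $K_1/S_1^3\geq K_2/S_2^3$.
\end{itemize}

Section~\ref{sec:known} recalls the solution of the firm's problem. The comparison problem is solved in Section~\ref{sec:main}, and Section~\ref{sec:discussion} discusses constant bounds and fixed horizons. Facts about special functions and the limit computations are in the appendices.

\section{Two optimal thresholds}\label{sec:known}

The material in this section is known. Set $a=\sigma^2/2$ and $m(x)=F(x)-\mu$. For $r>0$, let
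\[
W_r(x)=\frac{2}{\Delta_r}\,\e^{-\mu x/(2a)}\sinh\left(\frac{\Delta_r x}{2a}\right),\qquad \Delta_r=\sqrt{\mu^2+4ar}.
\]
This function solves
\begin{equation}\label{eq:ode}
au''+\mu u'=ru,
\end{equation}
with $W_r(0)=0$, $W_r'(0)=1/a$ and $W_r'>0$. We write $W=W_q$ and $Z(x)=1+q\int_0^xW(y)\,\diff y$. The function $Z$ also solves~\eqref{eq:ode} with $r=q$. Next, let
\begin{equation}\label{eq:H}
H_r(x)=\int_0^\infty s^{r/K-1}\exp\left(-\frac{as^2/2+m(x)s}{K}\right)\diff s .
\end{equation}
Up to a constant factor, $H_q$ is the function $H^{(q)}_{K,S}$ of \cite{MFRS26}. Note that $H_r'=-H_{r+K}$. We will work with
\[
h_r=-\frac{H_r'}{H_r}=\frac{H_{r+K}}{H_r}\qquad\text{and}\qquad M=\frac{a}{q+K}\,h_{q+K}.
\]
As recalled in Appendix~\ref{app:special}, we have $h_r'<0$, the function $r\mapsto h_r(x)$ increases to infinity, and
\begin{equation}\label{eq:rec}
h_r\,(m+ah_{r+K})=r,\qquad ah_r'=ah_r^2+mh_r-r .
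\end{equation}
In particular,
\begin{equation}\label{eq:M}
\frac{q}{h_q}=m+(q+K)M,\qquad M'=\left(h_{q+K}+\frac ma\right)M-1=\frac{qM}{ah_q}-1<0 .
\end{equation}

The \emph{mean-reverting strategy at level} $b\geq 0$ pays dividends at rate $F(X_t)\ind_{X_t\geq b}$. It can be used without injections, or with \emph{bailouts}, meaning that the surplus is reflected at zero. Let $V_d$ be the value function when injections are forbidden, and $V_c$ the value function when the surplus must be kept nonnegative. The next statement collects Theorems~2.1, 2.2 and~3.9, Lemma~3.5 and Appendix~B of \cite{MFRS26}; see also \cite{RRS23}.

\begin{theorem}\label{thm:known}
The value $V_d$ is attained by a mean-reverting strategy at a level $b_d\geq 0$, and $V_c$ by a mean-reverting strategy with bailouts at a level $b_c>0$. We have $V_d(0)=-P$ and $V_c'(0)=\beta$. Moreover:
\begin{enumerate}
\item If $j\in\{d,c\}$ and $b_j>0$, then $V_j$ is twice continuously differentiable, it solves~\eqref{eq:ode} with $r=q$ on $[0,b_j]$, and
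\[
V_j(x)=\frac Sq+\frac{K}{q+K}\left(x+\frac{\mu-S}{q}\right)+\frac{q}{q+K}\frac{H_q(x)}{H_q'(b_j)},\qquad x\geq b_j .
\]
\item We have $b_d>0$ if and only if $\frac{q}{q+K}\frac{H_q(0)}{H_q'(0)}+\frac Sq+\frac{K}{q+K}\frac{\mu-S}{q}+P>0$.
\item Of these two strategies, the one with the lower threshold is optimal for the firm. We have $b_c<b_d$ if and only if $V_c(0)+P>0$, and $b_d<b_c$ for all large $\beta$.
\end{enumerate}
\end{theorem}

The firm therefore uses the threshold $b^*=\min\{b_d,b_c\}$. If $b_d=b_c$, both strategies are optimal, and we agree that the firm does not inject.

Finally, let $\tau^b$ be the hitting time of zero under the strategy at level $b$, so that $\tau=\tau^{b^*}$. Put $\Phi_r(x;b)=\E_x[\e^{-r\tau^b}]$ and $T(x;b)=\E_x[\tau^b]$. The standard formulas for one-dimensional diffusions give
\begin{equation}\label{eq:Phi}
\Phi_r(x;b)=\begin{cases} a\left(W_r'(x)-\kappa W_r(x)\right), & x\leq b,\\ \Phi_r(b;b)\,H_r(x)/H_r(b), & x\geq b,\end{cases}
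\qquad \kappa=\frac{W_r''+h_rW_r'}{W_r'+h_rW_r}(b),
\end{equation}
where $\kappa$ is the value that makes $\Phi_r(\cdot\,;b)$ continuously differentiable, and
\begin{equation}\label{eq:T}
T(x;b)=\frac1a\int_0^x\int_y^\infty\exp\left(\frac1a\int_y^z\left(\mu-F(s)\ind_{s\geq b}\right)\diff s\right)\diff z\,\diff y .
\end{equation}
With bailouts, the expected discounted injections are
\begin{equation}\label{eq:I}
I(x;b)=\frac{\Phi_q(x;b)}{|\partial_x\Phi_q(0;b)|}.
\end{equation}
All three functions are continuous in $(b,K,S)$.

\section{Solution to the main comparison problem}\label{sec:main}

We first describe $b_d$ and $b_c$ by a common equation. We then loosen the bound continuously and weigh the rise of the threshold against the faster payments. The last step is to integrate these estimates and to show that they cannot be improved.

\subsection{A unified equation for the thresholds}

Fix $j\in\{d,c\}$. Let $(\psi,\gamma)=(W,P/a)$ if $j=d$, and $(\psi,\gamma)=(Z,\beta)$ if $j=c$. For $b>0$, and also for $b=0$ if $j=d$, define
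\[
\omega(b)=\frac{\psi(b)-\gamma\e^{-\mu b/a}}{\psi'(b)},\qquad \Gamma_j(b)=\omega(b)+M(b)-\frac\mu q,\qquad \Lambda(b)=\frac{q}{h_q(b)}+\frac{q\psi(b)}{\psi'(b)} .
\]

\begin{proposition}\label{prop:threshold}
For $b>0$, the number $\Gamma_j(b)$ has the sign of $b-b_j$. In particular, $b_j$ is continuous in $(K,S)$. If $b=b_j>0$, then
\begin{equation}\label{eq:Lambda}
\Gamma_j'(b)=\frac{M(b)\Lambda(b)}{a}\qquad\text{and}\qquad \Lambda(b)\geq F(b)+KM(b).
\end{equation}
\end{proposition}

\begin{proof}
From~\eqref{eq:ode} we get $\omega'=1+(\psi/\psi')(\mu-q\omega)/a$. At a zero of $\Gamma_j$ we have $\mu-q\omega=qM$, so~\eqref{eq:M} gives $\Gamma_j'=M\Lambda/a>0$ there. Hence $\Gamma_j$ has at most one zero, and it crosses it upward. Since $\gamma\geq 0$, at that zero we also have
\[
\Lambda\geq \frac{q}{h_q}+q\omega=m+(q+K)M+\mu-qM=F+KM .
\]

Suppose that $b_j>0$. By Theorem~\ref{thm:known}(1) and~\eqref{eq:M}, $V_j'(b_j)=1$ and
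\[
V_j(b_j)=\frac\mu q+\frac{m(b_j)}{q+K}-\frac{q}{(q+K)h_q(b_j)}=\frac\mu q-M(b_j).
\]
On $[0,b_j]$, the function $\e^{\mu x/a}(V_j'\psi-V_j\psi')$ is constant, and it equals $\gamma$ at zero. Thus $V_j(b_j)=\omega(b_j)$, and $\Gamma_j(b_j)=0$. The same algebra turns the condition in Theorem~\ref{thm:known}(2) into $\Gamma_d(0)<0$. So if $b_d=0$, then $\Gamma_d(0)\geq 0$, and $\Gamma_d>0$ on $(0,\infty)$. The continuity of $b_j$ follows from that of $\Gamma_j(b)$ in $(K,S)$ for each fixed $b>0$.
\end{proof}

\subsection{Analytical properties along a path of bounds}

Consider bounds $K_tx+S_t$, $t\in[1,2]$, whose coefficients are nondecreasing and continuous in $t$, and continuously differentiable on $(1,2]$. We omit the index $t$ and denote derivatives in $t$ by a dot. The bound is loosened at speed
\[
g(x)=\dot Kx+\dot S .
\]
For $0\leq b\leq z$ and $r>0$, define
\begin{gather*}
k_r(b,z)=\exp\left(-\int_b^z\left(h_r+h_{r+K}+\frac ma\right)(s)\,\diff s\right),\\
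A_r(b)=\int_b^\infty g(z)\,k_r(b,z)\,\diff z,\qquad C(b)=\int_b^\infty g\big(z+M(z)\big)\,k_{q+K}(b,z)\,\diff z .
\end{gather*}
Note that $A_r(b)$ decreases to zero as $r$ increases to infinity.

\begin{proposition}\label{prop:speed}
We have $\dot h_r=-h_rA_r/a$ and $\dot M=-MC/a$. The thresholds $b_d$ and $b_c$ are nondecreasing in $t$. Wherever $b=b_j>0$, it is continuously differentiable and
\[
\dot b=\frac{C(b)}{\Lambda(b)} .
\]
\end{proposition}

\begin{proof}
By~\eqref{eq:rec} and~\eqref{eq:M},
\[
\frac{h_r'}{h_r}=h_r+\frac ma-\frac{r}{ah_r},\qquad \frac{M'}{M}=\frac{(q+K)M+m}{a}-\frac1M .
\]
Differentiate in $t$, and use $r/(ah_r)=h_{r+K}+m/a$ and $1/M=h_{q+2K}+m/a$. For $\phi=\dot h_r/h_r$ and $\chi=\dot M/M$, this gives
\[
\phi'=\left(h_r+h_{r+K}+\frac ma\right)\phi+\frac ga,\qquad
\chi'=\left(h_{q+K}+h_{q+2K}+\frac ma\right)\chi+\frac{g+\dot KM}{a}.
\]
Multiply by $k_r(b,\cdot)$ and $k_{q+K}(b,\cdot)$ respectively, and integrate over $[b,\infty)$. Since $g(z)+\dot KM(z)=g(z+M(z))$, the first two formulas follow once we know that the boundary terms at infinity vanish.

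The kernel $k_r(b,z)$ is a constant times $H_r(z)H_{r+K}(z)\exp(-\int_b^z m/a)$, and the last factor tends to zero. Also, $x$ enters the integrand of~\eqref{eq:H} only through $\e^{-xs}$. Thus the functions $H$ and their derivatives in $t$ are bounded on $[0,\infty)$, and so are $H_rH_{r+K}\phi$ and $H_{q+K}H_{q+2K}\chi$. This disposes of the boundary terms.

Finally, $\omega$ does not depend on $t$, so $\dot\Gamma_j=\dot M\leq 0$. The remaining claims follow from Proposition~\ref{prop:threshold} and the implicit function theorem.
\end{proof}

For the expected time we need a counterpart of $A_r$ at $r=0$. Given $b$, let
\[
U(y)=\frac{m(b)y+Ky^2/2}{a},\qquad y\geq 0,
\]
let $Y_0$ be a random variable on $(0,\infty)$ with density proportional to $\e^{-U}$, and put
\[
A_0(b)=\int_0^\infty g(b+y)\,\p(Y_0>y)\,\diff y .
\]
The next lemma identifies the two competing effects: $A_r(b)$ accounts for the faster payments, and $F(b)\dot b$ for the move of the threshold.

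\begin{lemma}\label{lem:variation}
Let $b=b_t>0$ be any continuously differentiable function of $t$, and let $x>0$.
\begin{enumerate}
\item For $r>0$, there is a number $\lambda=\lambda(r,t,x)\in(0,1)$ such that
\[
a\,\frac{\diff}{\diff t}\log\Phi_r(x;b)=\lambda\left(A_r(b)-F(b)\dot b\right)+\int_b^{x\vee b}h_r(z)A_r(z)\,\diff z .
\]
\item If $F(b)\dot b\leq A_0(b)$, then $\frac{\diff}{\diff t}T(x;b)\leq 0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u=a(W_r'-\kappa W_r)$ as in~\eqref{eq:Phi}, and $\eta=-u'/u$. Then $a\eta'=a\eta^2-\mu\eta-r$ and $\eta(b)=h_r(b)$. Differentiating the last identity in $t$, and using~\eqref{eq:rec} and Proposition~\ref{prop:speed}, we find
\[
\dot\eta(b)=\dot h_r(b)+\left(h_r'(b)-\eta'(b)\right)\dot b=-\frac{h_r(b)}{a}\left(A_r(b)-F(b)\dot b\right).
\]
On the other hand, $\dot u=-a\dot\kappa W_r$, so $\dot\eta(b)=a\dot\kappa\,(W_r'+h_rW_r)(b)/u(b)$. Eliminating $\dot\kappa$ gives~(1) for $x\leq b$, with
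\[
\lambda=\frac{W_r(x)/u(x)}{W_r(b)/u(b)}\cdot\frac{h_rW_r}{W_r'+h_rW_r}(b).
\]
This number lies in $(0,1)$ because $W_r/u$ increases on $[0,b]$. For $x\geq b$, differentiate $\log\Phi_r(x;b)=\log u(b)-\int_b^xh_r$. The two terms coming from the moving endpoint cancel, and (1) follows with the value of $\lambda$ at $b$.

For (2), consider the inner integral in~\eqref{eq:T}. If $y>b$, its derivative in $t$ is nonpositive. If $y<b$, its derivative is
\[
\frac1a\,\e^{\mu(b-y)/a}\int_0^\infty\left(F(b)\dot b-\int_0^zg(b+s)\,\diff s\right)\e^{-U(z)}\,\diff z,
\]
which has the sign of $F(b)\dot b-A_0(b)$.
\end{proof}

Taking $g=0$ and $\dot b=1$ in (1) shows that $\Phi_r(x;b)$ decreases with $b$, while $T(x;b)$ increases with $b$ by~\eqref{eq:T}. Consequently,
\begin{equation}\label{eq:maxmin}
\E_x[\e^{-r\tau}]=\max_{j\in\{d,c\}}\Phi_r(x;b_j),\qquad \E_x[\tau]=\min_{j\in\{d,c\}}T(x;b_j).
\end{equation}
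We now come to the main estimates.

\begin{lemma}\label{lem:key}
Suppose that $b=b_j>0$, where $j\in\{d,c\}$. Then:
\begin{enumerate}
\item if $\dot KS\leq K\dot S$, then $F(b)\dot b\leq A_{q+K}(b)$;
\item in all cases, $F(b)\dot b\leq A_{q+K}(b)+a\dot K/(q+K)$;
\item if $\dot KS\leq 3K\dot S$, then $F(b)\dot b\leq A_0(b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $f=F(b)$ and omit the argument $b$ in $A_r$, $C$ and $\Lambda$. By Proposition~\ref{prop:speed}, the quantity to be bounded is $fC/\Lambda$.

\emph{Proof of (1).} The hypothesis gives $\dot KF\leq Kg$ on $[0,\infty)$. Since $M$ decreases and $F$ increases, \eqref{eq:Lambda} yields, for $z\geq b$,
\[
g\big(z+M(z)\big)=g(z)+\dot KM(z)\leq g(z)\left(1+\frac{KM(z)}{F(z)}\right)\leq g(z)\,\frac{\Lambda}{f}.
\]
Integrating against $k_{q+K}(b,z)$ gives $fC/\Lambda\leq A_{q+K}$.

\emph{A representation of $C$.} Let $Y$ be the positive random variable with
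\[
\p(Y>y)=\frac{H_{q+K}(b+y)}{H_{q+K}(b)}\,\e^{-U(y)} .
\]
Its hazard rate at $y$ is $h_{q+K}+m/a=q/(ah_q)$, evaluated at $b+y$. Hence its density is proportional to $H_q(b+y)\e^{-U(y)}$. By~\eqref{eq:M}, the derivative of $M(b+y)\p(Y>y)$ is $-\p(Y>y)$, so
\begin{equation}\label{eq:mrl}
\E[(Y-y)^+]=M(b+y)\,\p(Y>y),\qquad \E[Y]=M(b).
\end{equation}
Define $w$ by $w(0)=0$ and
\begin{equation}\label{eq:w}
w'(y)=\frac{H_{q+2K}(b+y)}{H_{q+2K}(b)}=\e^{U(y)}\,\frac{\E[(Y-y)^+]}{\E[Y]} .
\end{equation}
Then $k_{q+K}(b,b+y)=w'(y)\p(Y>y)$. Because $g$ is affine, \eqref{eq:mrl} and Fubini's theorem give
\begin{equation}\label{eq:C}
C=\int_0^\infty w'(y)\,\E\left[g(b+Y)\ind_{Y>y}\right]\diff y=\E\left[g(b+Y)\,w(Y)\right].
\end{equation}

\emph{Proof of (2).} We have $\E[w(Y)]=\int_b^\infty k_{q+K}(b,z)\,\diff z$ and $w\leq w(\infty)=1/h_{q+K}(b)$. Therefore
\[
C=g(b)\,\E[w(Y)]+\dot K\,\E[Yw(Y)]\leq A_{q+K}+\frac{\dot KM(b)}{h_{q+K}(b)}=A_{q+K}+\frac{a\dot K}{q+K}.
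\]
As $f\leq\Lambda$, this proves (2).

\emph{Proof of (3).} The density of $Y$ divided by that of $Y_0$ is decreasing. Apply Chebyshev's correlation inequality under the probability measure proportional to $\phi_2\e^{-U}\diff y$. It gives
\begin{equation}\label{eq:cheb}
\frac{\E[\phi_1(Y)]}{\E[\phi_2(Y)]}\leq\frac{\E[\phi_1(Y_0)]}{\E[\phi_2(Y_0)]}\qquad\text{if $\phi_2>0$ and $\phi_1/\phi_2$ is nondecreasing on $(0,\infty)$}.
\end{equation}

The hypothesis gives $\dot Kf\leq 3Kg(b)$. So $y\mapsto g(b+y)$ is a nonnegative combination of the functions $f$ and $f+3Ky$. Since $C$ and $A_0$ are linear in $g$, it suffices to treat these two cases. In the first one, $w(y)\leq y$ and~\eqref{eq:cheb} give $fC/\Lambda\leq C\leq f\,\E[Y_0]=A_0$.

Now let $g(b+y)=f+3Ky$. Define $w_0$ by $w_0(0)=0$ and the last expression in~\eqref{eq:w}, with $Y_0$ in place of $Y$. For each $y$, the function $s\mapsto(s-y)^+/s$ is nondecreasing, so $w\leq w_0$ by~\eqref{eq:cheb}. The function $(f+3Ky)w_0(y)/(f+Ky)$ is nondecreasing as well. Using~\eqref{eq:Lambda}, \eqref{eq:C} and~\eqref{eq:cheb}, we obtain
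\[
\frac C\Lambda\leq\frac{\E[(f+3KY)w_0(Y)]}{\E[f+KY]}\leq\frac{C_0}{f+K\E[Y_0]},\qquad C_0:=\E[(f+3KY_0)w_0(Y_0)].
\]
It remains to prove that
\[
Q:=\left(f+K\E[Y_0]\right)A_0-fC_0\geq 0 .
\]

Measuring $y$ in units of $\sqrt{a/K}$, and $f$ and $m(b)$ in units of $\sqrt{aK}$, we may assume that $a=K=1$. Write $m_0=m(b)$, and note that $m_0<f$. Put $\rho_n=\E[Y_0^n]/\E[Y_0^{n-1}]$. Integration by parts shows that the density of $Y_0$ is $(m_0+\rho_1)\e^{-U}$ and that
\begin{equation}\label{eq:mills}
\rho_n\,(m_0+\rho_{n+1})=n,\qquad n\geq 1 .
\end{equation}
This is the recurrence behind Laplace's continued fraction for the Mills ratio. By the Cauchy--Schwarz inequality, $\rho_n$ is nondecreasing. Hence $\rho_n/n$ is nonincreasing by~\eqref{eq:mills}.

We have $A_0=\rho_1(f+\frac32\rho_2)$. Since $U(y+s)=U(y)+U(s)+ys$, we also have $\rho_1w_0'(y)=\E[Y_0\e^{-yY_0}]$, and thus
\[
\rho_1w_0(y)=1-\E[\e^{-yY_0}]=1-\e^{U(y)}\,\p(Y_0>y).
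\]
Together with~\eqref{eq:mills}, this gives
\[
C_0=\frac{f+3\rho_1-(m_0+\rho_1)A_0}{\rho_1}=f(\rho_2-\rho_1)+\tfrac32\rho_2(\rho_3-\rho_1).
\]
Set $\delta=2\rho_1-\rho_2$. Expanding, and using $\rho_1\rho_2=1-m_0\rho_1$ and $\rho_2\rho_3=2-m_0\rho_2$, we get
\[
Q=\delta f\left(f-\tfrac32m_0\right)+\rho_1^2\left(f+\tfrac32\rho_2\right).
\]
By~\eqref{eq:mills}, $\delta=\rho_1\rho_2(\rho_3-\rho_2)\geq 0$ and $m_0\rho_2\leq 2$. Moreover, $\rho_3-\rho_2\leq\rho_2/2\leq\rho_1$. It follows that $m_0\delta\leq 2\rho_1^2$. Since $f>m_0$, we conclude that $Q\geq f\left(\rho_1^2-\frac12m_0\delta\right)\geq 0$.
\end{proof}

\begin{remark}
When $\dot K=0$, we have $C=A_{q+K}\leq A_q$. This amounts to the monotonicity of $H_{q+K}^2/(H_qH_{q+2K})$, which is due to \cite{Koch20}. His proof also relies on the fact that differentiating $H_r$ shifts the rate $r$ by $K$.
\end{remark}

\subsection{The two criteria}

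The necessity of our conditions will come from three limits, which are computed in Appendix~\ref{app:limits}. Put $v=W/W'$. If $P=0$ and $b_d>0$, the equation $\Gamma_d(b_d)=0$ says that $aW''/W'=qv-\mu=-qM$ at $b_d$. Then~\eqref{eq:Phi} becomes
\begin{equation}\label{eq:kappa}
\Phi_q(x;b_d)=aW'(x)\big(1-\kappa v(x)\big),\quad x\leq b_d,\qquad\text{with}\qquad \kappa=\frac{ah_q-qM}{a(1+h_qv)}(b_d).
\end{equation}
Here $\kappa>0$, by~\eqref{eq:M}.

\begin{proposition}\label{prop:limits}
Fix $K>0$ and $S>0$.
\begin{enumerate}
\item Fix $q>0$, $\mu>S$ and $P=0$. As $a\to0$, we eventually have $b_d>0$, and
\[
v(b_d)\to\frac{K\mu+qS}{q(q+K)},\qquad \kappa\to\frac{qK}{K\mu+qS}.
\]
\item Fix $q>0$, $\mu>S$ and $\beta>1$. As $a\to 0$,
\[
\frac\mu a\,I(0;b_c)\to 1+\frac{qS}{(\beta-1)\mu(q+K)+q(\mu-S)}.
\]
\item Fix $L>1/S$ and $P=0$, and take $a=q=\varepsilon$ and $\mu=L\varepsilon^2$. As $\varepsilon\to0$,
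\[
\partial_xT(0;b_d)=L+\frac{K}{S^3}\,\varepsilon+O(\varepsilon^2).
\]
\end{enumerate}
\end{proposition}

For fixed $q>0$, the worst-case effect of replacing $F_2$ by $F_1$ is
\[
\mathcal R(q)=\sup_{\mu,\sigma,\beta,P,x}\ \frac{\E_x[\e^{-q\tau_1}]}{\E_x[\e^{-q\tau_2}]} .
\]

\begin{theorem}\label{thm:main}
Let $0<K_1\leq K_2$ and $0\leq S_1\leq S_2$.
\begin{enumerate}
\item If $K_1S_2\geq K_2S_1$, then for all parameters of the firm and all $x\geq 0$,
\[
\E_x[\e^{-r\tau_1}]\leq\E_x[\e^{-r\tau_2}],\qquad 0<r\leq q+K_1 .
\]
\item If $K_1S_2<K_2S_1$, then for every $q>0$,
\[
1<\frac{q+K_2}{q+K_1+K_2(1-S_1/S_2)}\leq\mathcal R(q)\leq\frac{q+K_2}{q+K_1S_2/S_1}.
\]
In particular, $\mathcal R(q)=(q+K_2)/(q+K_1)$ when $S_1=S_2>0$.
\item We have $\E_x[\tau_1]\geq\E_x[\tau_2]$ for all parameters of the firm and all $x\geq 0$ if and only if
\[
K_1S_2^3\geq K_2S_1^3 .
\]
\end{enumerate}
The lower bound in (2) and the counterexamples in (3) are obtained with $P=0$ and with firms that never inject, so that $\tau_1$ and $\tau_2$ are ruin times.
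\end{theorem}

\begin{proof}
We begin with the inequalities that hold for all firms. By~\eqref{eq:maxmin}, it suffices to prove them for $\Phi_r(x;b_j)$ and $T(x;b_j)$, for each $j\in\{d,c\}$. These quantities are continuous along a path of bounds. The times $t$ at which $b_j=0$ form an initial interval, possibly empty. On that interval, $\Phi_r(x;0)=\exp(-\int_0^xh_r)$ is nondecreasing and $T(x;0)$ is nonincreasing. So we only need to bound derivatives where $b_j>0$.

Assume that $K_1S_2\geq K_2S_1$, and let $K_t$ and $S_t$ be affine in $t$. Then
\[
\dot KS-K\dot S=K_2S_1-K_1S_2\leq 0 .
\]
For $r\leq q+K_1$, Lemma~\ref{lem:key}(1) gives $F(b_j)\dot b_j\leq A_{q+K}(b_j)\leq A_r(b_j)$. By Lemma~\ref{lem:variation}(1), $\Phi_r(x;b_j)$ is nondecreasing in $t$. This proves (1).

Assume that $K_1S_2<K_2S_1$. Then $S_1>0$, and $\tilde K=K_1S_2/S_1$ lies in $[K_1,K_2)$. By the previous paragraph, passing from $(K_1,S_1)$ to $(\tilde K,S_2)$ does not decrease $\Phi_q(x;b_j)$. Next, raise the slope from $\tilde K$ to $K_2$. Lemmas~\ref{lem:variation}(1) and~\ref{lem:key}(2) give
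\[
\frac{\diff}{\diff t}\log\Phi_q(x;b_j)\geq-\frac{\dot K}{q+K}.
\]
Integrating yields the upper bound in (2).

Assume that $K_1S_2^3\geq K_2S_1^3$, and let $K_t$ and $S_t^3$ be affine in $t$. Then
\[
S^2(\dot KS-3K\dot S)=K_2S_1^3-K_1S_2^3\leq 0 .
\]
Either $S_t>0$ on $(1,2]$ or $S_t$ vanishes identically, and in both cases $\dot KS\leq 3K\dot S$. By Lemmas~\ref{lem:key}(3) and~\ref{lem:variation}(2), $T(x;b_j)$ is nonincreasing in $t$. This proves sufficiency in (3).

We turn to the counterexamples, in which necessarily $S_2\geq S_1>0$. We take $P=0$. Once the other parameters are chosen, we take $\beta$ so large that $b_d<b_c$ under both bounds.

For the lower bound in (2), fix $\mu>S_2$, and let $x$ be the threshold under $F_1$. It does not exceed the threshold under $F_2$, so~\eqref{eq:kappa} applies to both bounds, with constants $\kappa_1$ and $\kappa_2$. By Proposition~\ref{prop:limits}(1), as $a\to0$,
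\[
\frac{\E_x[\e^{-q\tau_1}]}{\E_x[\e^{-q\tau_2}]}=\frac{1-\kappa_1v(x)}{1-\kappa_2v(x)}\longrightarrow\frac{K_2\mu+qS_2}{K_2\mu+qS_2-(K_2S_1-K_1S_2)} .
\]
Letting $\mu$ decrease to $S_2$ gives the stated bound, which exceeds one.

Finally, suppose that $K_1/S_1^3<K_2/S_2^3$, and apply Proposition~\ref{prop:limits}(3) with $L>1/S_1$. For small $\varepsilon$, the derivative of $x\mapsto\E_x[\tau_1]-\E_x[\tau_2]$ at zero is negative. This function vanishes at zero, so it is negative for small $x>0$.
\end{proof}

The first criterion also governs the cost of bailouts. Let $I_i(x)$ be the expected discounted capital injections under the optimal strategy for $F_i$.

\begin{corollary}\label{cor:inj}
We have $I_1(x)\leq I_2(x)$ for all parameters of the firm and all $x\geq 0$ if and only if $K_1S_2\geq K_2S_1$.
\end{corollary}

\begin{proof}
Let $K_1S_2\geq K_2S_1$. There is nothing to prove unless the firm injects under $F_1$. In that case $V_c(0)+P>0$ under $F_1$, hence under $F_2$, and the firm injects under both bounds. We have shown that $\Phi_q(\cdot\,;b_c)$ is no larger under $F_1$ than under $F_2$. Both functions equal one at zero, so $|\partial_x\Phi_q(0;b_c)|$ is at least as large under $F_1$. Now apply~\eqref{eq:I}.

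Conversely, let $S_1/K_1>S_2/K_2$, and fix $\mu>S_2$ and $\beta>1$. As $q\to0$, the limit in Proposition~\ref{prop:limits}(2) equals
\[
1+\frac{q}{(\beta-1)\mu}\,\frac SK+O(q^2).
\]
Choosing first $q$ and then $a$ small, we make $I(0;b_c)$ strictly larger under $F_1$. Taking $P$ large makes bailouts optimal under both bounds.
\end{proof}

\section{Consequences and discussion}\label{sec:discussion}

Theorem~\ref{thm:main} covers the common ways of tightening a bound. Lowering $S$ alone, scaling the whole bound down, and lowering $K$ when $S=0$ are safe under both criteria. Lowering $K$ alone when $S>0$ fails both. If a positive $S$ is halved, then $K$ may be divided by at most $2$ under the first criterion, and by at most $8$ under the second.

\subsection{Constant bounds}

The counterexamples above use limiting parameters, but the phenomenon is not confined to them. Suppose that $P=0$, that injections are not used, and that $\mu S>aq$. Under the constant bound $S$, the optimal threshold $b$ is then positive, and the value function $V$ is twice continuously differentiable and proportional to $W$ on $[0,b]$; see \cite{AT97} and \cite{GS06}. On each side of $b$, the bounded function $V'$ solves the same linear equation as $\E_x[\e^{-q\tau}]$. Hence
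\[
\E_x[\e^{-q\tau}]=\frac{V'(x)}{V'(0)}=aW'(x),\qquad 0\leq x\leq b .
\]
The same formula holds with no bound at all, because $W''$ vanishes at the optimal barrier. These identities are direct consequences of the classical formulas. They say that, from a surplus below its threshold, the firm offsets a constant bound exactly.

Now add any slope $K>0$. Since $h_q'(0)<0$, \eqref{eq:rec} and $\mu S>aq$ force $ah_q(0)<\mu$. By~\eqref{eq:M}, $qM(0)<\mu$, so $b_d>0$. Then~\eqref{eq:kappa} shows that $\E_x[\e^{-q\tau}]<aW'(x)$ for $0<x\leq b_d$. Thus, in \emph{every} such model, tightening $Kx+S$ to $S$ strictly increases the discounted probability of ruin from a small initial surplus.

\subsection{Fixed time horizons}

The restriction on $r$ in Theorem~\ref{thm:main}(1) cannot be dropped, and the conclusion cannot be upgraded to stochastic dominance.

\begin{proposition}\label{prop:short}
Suppose that $F_1\neq F_2$ and that the optimal threshold $b_1^*$ under $F_1$ is positive. Then, for all large $r$ and all $x\in(0,b_1^*]$, we have $\E_x[\e^{-r\tau_1}]>\E_x[\e^{-r\tau_2}]$. In particular, for each such $x$ there is an $s>0$ with $\p_x(\tau_1\leq s)>\p_x(\tau_2\leq s)$.
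\end{proposition}

\begin{proof}
Let $K_t$ and $S_t$ be affine in $t$, and let $j\in\{d,c\}$. Then $b_j\geq b_1^*$ on $[1,2]$, and $F(b_j)\dot b_j$ is positive and continuous there, by Proposition~\ref{prop:speed}. The continuous functions $t\mapsto A_r(b_j)$ decrease to zero as $r\to\infty$, uniformly by Dini's theorem. For large $r$, Lemma~\ref{lem:variation}(1) then shows that $\Phi_r(x;b_j)$ is strictly decreasing in $t$. The claims follow from~\eqref{eq:maxmin} and $\E_x[\e^{-r\tau}]=\int_0^\infty r\e^{-rs}\,\p_x(\tau\leq s)\,\diff s$.
\end{proof}

Two points are not settled here. When $S_1<S_2$ and $K_1S_2<K_2S_1$, we only locate $\mathcal R(q)$ between the two bounds of Theorem~\ref{thm:main}(2). Also, our proofs rely on the identity $H_r'=-H_{r+K}$, which is specific to affine bounds, and we make no claim for general concave ones.

\appendix

\section{Special functions}\label{app:special}

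Integrating the derivative of $s^{r/K}\exp(-(as^2/2+ms)/K)$ over $(0,\infty)$ gives
\[
rH_r=mH_{r+K}+aH_{r+2K},
\]
which is the first identity in~\eqref{eq:rec}. The second one follows because $h_r'=h_r^2-h_rh_{r+K}$.

Let $\Theta$ have density proportional to the integrand in~\eqref{eq:H}. Then $h_r(x)=\E[\Theta]$, and
\[
h_r'(x)=-\operatorname{Var}(\Theta)<0,\qquad \partial_rh_r(x)=\frac{\operatorname{Cov}(\Theta,\log\Theta)}{K}>0 .
\]
By the first identity in~\eqref{eq:rec}, $h_r(x)$ cannot stay bounded as $r\to\infty$.

The density of $a\Theta$ is proportional to $s^{r/K-1}\exp(-(s+m(x))^2/(2aK))$. By Laplace's method, as $a\to0$ with $r,q,\mu,K,S$ fixed,
\begin{equation}\label{eq:laplace}
ah_r(x)\to-m(x),\qquad M(x)\to-\frac{m(x)}{q+K},
\end{equation}
uniformly on compact sets on which $m<0$.

\section{Proof of Proposition~\ref{prop:limits}}\label{app:limits}

For (1) and (2), note that $m<0$ near zero, and put
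\[
\bar v=\frac\mu q-\frac{\mu-S}{q+K}=\frac{K\mu+qS}{q(q+K)}\in\left(0,\frac\mu q\right).
\]

\emph{Proof of (1).} Here $\Gamma_d=v+M-\mu/q$. By~\eqref{eq:laplace}, $\Gamma_d(0)\to-\bar v<0$, so $b_d>0$ for small $a$. For fixed small $x>0$, the formula for $W$ gives $v(x)\to\mu/q$, so $\Gamma_d(x)\to-m(x)/(q+K)>0$. By Proposition~\ref{prop:threshold}, $b_d\to0$. Therefore $v(b_d)=\mu/q-M(b_d)\to\bar v$. Inserting~\eqref{eq:laplace} into~\eqref{eq:kappa} gives $\kappa\to K/((q+K)\bar v)$, as claimed.

\emph{Proof of (2).} For fixed $\xi>0$, we have $Z(a\xi/\mu)\to1$ and $W(a\xi/\mu)\to(1-\e^{-\xi})/\mu$. Hence
\[
\Gamma_c(a\xi/\mu)\to\frac\mu q\,\frac{1-\beta\e^{-\xi}}{1-\e^{-\xi}}-\bar v .
\]
The limit has the sign of $\xi-\xi^*$, where
\[
\e^{-\xi^*}=\frac{1-q\bar v/\mu}{\beta-q\bar v/\mu}=\frac{q(\mu-S)}{(\beta-1)\mu(q+K)+q(\mu-S)} .
\]
By Proposition~\ref{prop:threshold}, $\mu b_c/a\to\xi^*$.

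Let $\theta(\xi)$ be the value of $-(a/\mu)\,\partial_x\log\Phi_q(x;b_c)$ at $x=a\xi/\mu$. On $[0,\mu b_c/a]$, it solves $\theta'=\theta^2-\theta-aq/\mu^2$. Its value at the right endpoint is $ah_q(b_c)/\mu$, which tends to $1-S/\mu$. For the limiting equation $\theta'=\theta^2-\theta$, the quantity $\e^{-\xi}(1/\theta-1)$ is constant. By~\eqref{eq:I} and continuous dependence on the data,
\[
\frac\mu a\,I(0;b_c)=\frac1{\theta(0)}\to1+\e^{-\xi^*}\frac{S}{\mu-S},
\]
which is the stated limit.

\emph{Proof of (3).} The following estimates are uniform on $[0,2L\varepsilon]$, where $m=S+O(\varepsilon)$. By~\eqref{eq:rec}, $0<h_{q+3K}\leq(q+3K)/m$, and so $h_{q+2K}=2K/S+O(\varepsilon)$. Therefore
\[
M=\frac{a}{m+ah_{q+2K}}=\frac\varepsilon m-\frac{2K}{S^3}\,\varepsilon^2+O(\varepsilon^3).
\]
By~\eqref{eq:ode}, $v'=1+L\varepsilon v-v^2$ and $v(0)=0$, so $v(x)=x+O(\varepsilon^3)$. Thus $\Gamma_d(x)=x+M(x)-L\varepsilon+O(\varepsilon^3)$. Since $L>1/S$, the threshold $b=b_d$ lies in $(0,2L\varepsilon)$ for small $\varepsilon$, and
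\[
b=L\varepsilon-\frac{\varepsilon}{m(b)}+\frac{2K}{S^3}\,\varepsilon^2+O(\varepsilon^3).
\]
Applying $1-s\leq\e^{-s}\leq1-s+s^2/2$ with $s=Ky^2/(2a)$, we also get
\[
\int_0^\infty\e^{-U(y)}\,\diff y=\frac{\varepsilon}{m(b)}-\frac{K}{S^3}\,\varepsilon^2+O(\varepsilon^3).
\]
Finally, $\mu b/a=O(\varepsilon^2)$, so~\eqref{eq:T} gives
\[
\varepsilon\,\partial_xT(0;b)=\int_0^b\e^{\mu z/a}\,\diff z+\e^{\mu b/a}\int_0^\infty\e^{-U(y)}\,\diff y=L\varepsilon+\frac{K}{S^3}\,\varepsilon^2+O(\varepsilon^3).
\]
This completes the proof. \qed

\end{document}
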